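# The Cost per Token of Gated Linear State-Space Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear state-space layer with a fixed step size is a convolution, and its cost per token barely depends on its state size $N$. Making the step size depend on the input turns it into a gate, but removes the convolution. The standard algorithms then update all $N$ states at every token. We determine how much of this work is necessary. For every diagonal layer with a constant number of gates, we define a number $\chi$ from the spectrum and give a numerically stable algorithm that uses $\tilde O(\chi)$ bit operations per token. For bilinear and zero-order hold discretization, we prove an unconditional matching lower bound for online circuits, for every spectrum and a suitable choice of projections. With $d$ bilinear gates, the worst-case cost is $\tilde\Theta(N^{1-1/d})$. With one bilinear gate, every stable layer, even a dense and non-normal one, can be run with polylogarithmic work for each token and $\tilde O(N)$ memory. Under zero-order hold, one gate can already cost $\tilde\Theta(N)$, and this happens at a standard initialization. The worst-case exponents also hold for random-access algorithms under the $\mathrm{OuMv}_d$ hypotheses.

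## 1 Introduction

A central goal in sequence modeling is to give a model a large memory without paying for all of it at every step. The Linear State-Space Layer (LSSL) of Gu et al. [1] approaches this goal by discretizing
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb C^N,$$
with a step size $\Delta$.

Two observations in that work pull in opposite directions. First, for fixed $\Delta$ the layer is a convolution, and for structured $A$ its length-$L$ kernel takes only $\tilde O(N+L)$ arithmetic operations [1, Theorem 2]. Second, the gate of a recurrent network is a step size [1, Lemma 3.1]. A gate changes from token to token, so a gated layer has no convolution kernel. Later models chose between the two properties. S4 [2] keeps the convolution. S5 [4] and Mamba [5] allow variable steps and use a scan, which costs $\Theta(NL)$ even for diagonal $A$.

We show that the true cost of gating depends on the discretization and on the number of gates.

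- **One bilinear gate is almost free.** Every layer with a bounded impulse response can be run with polylogarithmic work for each token and $\tilde O(N)$ memory. Each step size may be chosen after seeing all earlier outputs. For the state matrices of S4, a whole gated sequence costs $\tilde O(N+L)$ bit operations, including setup.
- **Several bilinear gates cost a fractional power.** If $d$ gates control $d$ diagonal state matrices, the worst-case cost is $\tilde\Theta(N^{1-1/d})$ per token.
- **One zero-order hold gate can cost the full state.** At the S4D-Lin initialization [3], the cost is $\tilde\Theta(N)$ under zero-order hold and polylogarithmic under the bilinear method.

These results come from one idea. The next $n$ gates are unknown, but we know how finely their product can distinguish eigenvalues. Eigenvalues that it cannot distinguish can be grouped, and a few moments of each group then suffice for the next $n$ outputs. We maintain these moments at every dyadic timescale. Conversely, different groups can hold independent bits that a short sequence of gates can query, so a circuit must repeatedly spend work on all of them.

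**Summary of Contributions**

- We define the spectral cost $\chi$ of a diagonal gated layer (Section 3) and prove that it is the optimal cost per token for online circuits, up to logarithmic factors (Section 4.1).
- We extend the algorithm for one gate to arbitrary stable state matrices (Section 4.2).
- We prove conditional lower bounds for random-access algorithms (Section 4.3) and compute $\chi$ for standard layers (Section 5).

## 2 Technical Background

We recall the two discretizations in common use and fix the model of computation.

**Discretization.** A step of size $\Delta$ maps $x$ to $r_\Delta(A)x+b_\Delta(A)Bu$. The *generalized bilinear transform* (GBT) with parameter $\alpha\in[\frac12,1]$ has
$$r_\Delta(s)=\frac{1+(1-\alpha)\Delta s}{1-\alpha\Delta s},\qquad b_\Delta(s)=\frac{\Delta}{1-\alpha\Delta s}.$$
The *bilinear method* is the case $\alpha=\frac12$. *Zero-order hold* (ZOH) has
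$$r_\Delta(s)=e^{\Delta s},\qquad b_\Delta(s)=\int_0^\Delta e^{\tau s}\,d\tau.$$
We rescale time so that $\Delta\in[0,1]$. The feedthrough term $Du$ costs $O(1)$ operations and is omitted.

**Accuracy and cost.** Let $N,L\ge2$, let $\kappa\ge2$ bound the norms of the parameter matrices, and let $\varepsilon\le\frac14$. Put
$$T=\lceil\log_2(NL\kappa/\varepsilon)\rceil.$$
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $T$. Tokens consist of fixed-point numbers with $\Theta(T)$ bits, and parameters are read to $O(T)$ bits. To *evaluate* a layer is to compute all $L$ outputs within $\varepsilon$, for every token sequence. Our algorithms use $O(T)$-bit numbers throughout.

**Online circuits.** An *online circuit* is a sequence of Boolean circuits of fan-in two. The $t$-th circuit reads token $t$ and any earlier wires, and produces output $t$. Output bits count as gates. The circuits may depend arbitrarily on the parameters of the layer. This models algorithms whose operations and memory addresses do not depend on the tokens, such as scans, FFT convolutions and chunked matrix products.

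**The $\mathrm{OuMv}_d$ hypothesis.** Fix $d\ge2$. An algorithm preprocesses a set $M\subseteq\{0,\dots,n-1\}^d$. It then receives queries $(S_1,\dots,S_d)$ one at a time and must decide whether $S_1\times\dots\times S_d$ meets $M$. The hypothesis states that no word-RAM algorithm with polynomial preprocessing answers $n$ queries in time $O(n^{d+1-\eta})$, for any $\eta>0$ [7, Hypotheses 1.3 and 1.4]. For $d=2$ it is equivalent to the online matrix-vector hypothesis [8].

## 3 Gated Linear State-Space Layers

Section 3.1 defines the model. Section 3.2 defines the quantity that governs its cost.

### 3.1 Gates as Step Sizes

Fix constants $d$ and $m$, the numbers of gates and channels. A *gated LSSL* has parameters $A_1,\dots,A_d\in\mathbb C^{N\times N}$, $B\in\mathbb C^{N\times1}$ and $C\in\mathbb C^{1\times N}$.

For each channel $h$, token $t$ specifies step sizes $\Delta_{t,h,1},\dots,\Delta_{t,h,d}$ and an input with $|u_{t,h}|\le1$. It also specifies an $m\times m$ mixing matrix with $\|R_t\|\le1$. Starting from the zero state, the layer computes
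$$
\begin{aligned}
\hat x_t^{(h)}&=\Big(\prod_{g=1}^d r_{\Delta_{t,h,g}}(A_g)\Big)x_{t-1}^{(h)}+b_{\Delta_{t,h,1}}(A_1)Bu_{t,h},\\
x_t^{(h)}&=\sum_{h'}R_t[h,h']\,\hat x_t^{(h')},\qquad y_{t,h}=Cx_t^{(h)}.
\end{aligned}\tag{1}
$$
The basic case $d=m=1$, $R_t=1$ is an LSSL with a variable step size. Additional gates allow, for example, separate control of decay and rotation.

### 3.2 The Spectral Cost

Set $w(s)=1+|s|$ for the GBT and $w(s)=1$ for ZOH. For each integer *level* $j\ge0$, define
$$\varrho_j(s)=2^{-j-3}w(s)-\operatorname{Re}s,\qquad \Omega_j=\{s:\varrho_j(s)\ge0\}.$$
These regions decrease to the closed left half-plane. Every product of $2^j$ transitions is bounded on $\Omega_j$.

**Lemma 3.1.** *For $\Delta\in[0,1]$, the functions $r_\Delta,b_\Delta$ are analytic near $\Omega_j$. On $\Omega_j$ they satisfy $|r_\Delta|\le1+2^{-j}$ and $|b_\Delta|\le4/w$.*

*Proof.* For ZOH, both are at most $\exp(2^{-j-3})$. For the GBT, put $z=\alpha\Delta s$, so that $\operatorname{Re}z\le2^{-j-3}(1+|z|)$. Then
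$$|1-z|^2\ge\tfrac12(1+|z|)^2-\tfrac14(1+|z|)\ge\tfrac14(1+|z|)^2.$$
This gives $|b_\Delta|\le2\Delta/(1+\Delta|s|/2)\le4/w$. It also gives
$$|r_\Delta(s)|^2=1+\frac{2\Delta\operatorname{Re}s+(1-2\alpha)\Delta^2|s|^2}{|1-z|^2}\le1+2^{1-j}.\qquad\square$$

Call a half-open dyadic square with center $c$ and side $a$ *admissible at level $j$* if $\varrho_j(c)\ge4a$. The *level-$j$ cell* of a point $s$ with $\varrho_j(s)>0$ is the largest admissible square containing $s$. The cell of a point of $\mathbb C^d$ is the product of the cells of its coordinates.

**Definition 1.** Let $A_g=\operatorname{diag}(\lambda_{1,g},\dots,\lambda_{N,g})$ with $\operatorname{Re}\lambda_{k,g}\le0$. The *modes* are the points $\lambda_k=(\lambda_{k,1},\dots,\lambda_{k,d})$. Let $\nu_j$ be the number of level-$j$ cells occupied by modes. The *spectral cost* is
$$\chi=\max_{j\ge0}\,2^{-j}\nu_j.$$

Since $1\le\nu_j\le N$, we have $1\le\chi\le N$, and the maximum occurs at a level with $2^j\le N$.

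The two discretizations differ near the imaginary axis. At frequency $\omega$, a GBT cell has side about $2^{-j}(1+|\omega|)$, while a ZOH cell has side about $2^{-j}$. Thus the GBT only resolves relative differences between high frequencies, whereas ZOH resolves absolute differences.

## 4 The Complexity of Gated LSSLs

We state the three main results here. Their proofs are in Appendices B–D.

### 4.1 Optimal Algorithms for Diagonal Layers

**Theorem 1.** *Let $A_1,\dots,A_d$ be as in Definition 1, with spectral cost $\chi$.*

*(a) Use any GBT or ZOH, and any $B,C$. After $\tilde O(N)$ setup, the layer can be evaluated by an online circuit with $\tilde O(\chi)$ bit operations for each token and $\tilde O(N)$ bits of memory. If all tokens are given in advance, it can be evaluated by a circuit of size $\tilde O(\chi L)$ and depth $\tilde O(1)$.*

*(b) Use the bilinear method or ZOH, and let $L\ge c_dN\log N$ for a suitable constant $c_d$. There are $B,C$ of norm $(N\kappa)^{O(1)}$ such that every online circuit evaluating the layer with $\varepsilon=\frac14$ has size $\tilde\Omega(\chi L)$. This holds with one channel and no mixing.*

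The bound in (a) holds at every token, with no occasional expensive steps. The bound in (b) holds for every spectrum and needs no complexity assumption.

### 4.2 Arbitrary State Matrices

Diagonalization does not stably reduce a general layer to Theorem 1. For example, the eigenvectors of the HiPPO-LegS matrix are exponentially ill-conditioned [2]. With one gate we can avoid them.

**Theorem 2.** *Let $d=1$ and use any GBT. Suppose that $A$ has spectrum in the closed left half-plane and that $|Ce^{\tau A}B|\le\kappa$ for all $\tau\ge0$. Then the layer can be evaluated by an online circuit with $\tilde O(1)$ bit operations for each token and $\tilde O(N)$ bits of memory. It can also be evaluated by a circuit of size $\tilde O(L)$ and depth $\tilde O(1)$.*

*If $A$ is given as $\Lambda-VV^*$, with $\Lambda$ diagonal, $\operatorname{Re}\Lambda\preceq0$ and $V\in\mathbb C^N$, the setup costs are $\tilde O(N)$ and $\tilde O(N+L)$, respectively.*

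The second paragraph covers HiPPO-LegS in the unitary basis used by S4 [2]. For general $A$, the construction begins with a one-time change of realization, whose cost we do not count. This change depends only on the parameters, $L$ and $\varepsilon$.

### 4.3 Lower Bounds with Random Access

A random-access algorithm can use a token to look up a table, which is expensive for a circuit. Under the hypothesis of Section 2, this does not improve the worst-case exponents.

**Theorem 3.** *Let $d\ge2$ and $\eta>0$, and assume the $\mathrm{OuMv}_d$ hypothesis. Consider diagonal layers with two channels and with $L,\kappa,1/\varepsilon$ polynomial in $N$. Neither of the following classes can be evaluated online on a word RAM with polynomial preprocessing and amortized time $O(N^{1-1/d-\eta})$ per token:*

1. *layers with $d$ bilinear gates;*
2. *layers with one ZOH gate.*

If the hypothesis holds for every $d$, one ZOH gate therefore requires time $N^{1-o(1)}$.

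## 5 Consequences for Standard Layers

The following values of $\chi$ are derived in Appendix B.1.

**Corollary 5.1.**

1. *With $d$ GBT gates, $\chi=\tilde O(N^{1-1/d})$. If $N=n^d$ with $n$ a power of two, the modes $\{0,i/n,\dots,i(n-1)/n\}^d$ have $\chi\ge N^{1-1/d}$.*
2. *Under ZOH, the S4D-Lin modes $\lambda_k=-\frac12+i\pi k$ have $\chi=N$.*
3. *If all modes are real, then $\chi=\tilde O(1)$ under either discretization.*

**Table 1. (Optimal cost per token.)** Costs are for online circuits, in the worst case over each class.

| State matrices | Gates | Discretization | Cost |
|---|---|---|---|
| Any, with bounded impulse response | 1 | GBT | $\tilde O(1)$ |
| Complex diagonal | $d$ | Bilinear | $\tilde\Theta(N^{1-1/d})$ |
| S4D-Lin | 1 | Bilinear | $\tilde O(1)$ |
| S4D-Lin | 1 | ZOH | $\tilde\Theta(N)$ |
| Real diagonal | $d$ | GBT or ZOH | $\tilde O(1)$ |

The last row reflects the familiar compressibility of sums of real exponentials. The third row has a different explanation. There $\nu_j=N$ once $2^j\ge N$, so long gate sequences separate all the modes. The saving comes from visiting the full state only once every $N$ or so tokens.

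## 6 Discussion

We have characterized the online cost of diagonal gated LSSLs. We have also shown that one GBT gate preserves both the bounded memory of the recurrent view and the nearly linear work of the convolutional view.

**Related work.** Our algorithm draws on online convolution, multipole methods and butterfly factorizations. Appendix A describes these connections.

**Limitations.** The results are asymptotic, and we report no experiments. The logarithmic factors grow with $d$, and we do not claim a speedup at the small state sizes now common. We analyze the forward pass only. When outputs determine later gates, the accuracy guarantee is relative to the tokens actually supplied.

The projections $B,C$ are fixed. If they vary with the token in fixed subspaces of dimension $r$, linearity reduces the problem to $r^2$ runs. This gives no speedup for the unrestricted selective projections of Mamba. The lower bounds concern online evaluation and suitably chosen projections, so a particular trained layer may be cheaper.

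**Conclusion and future work.** The bilinear method and ZOH perform similarly in time-invariant models [3]. Under gating, their costs can differ by a factor of nearly $N$. It would be interesting to test whether very large oscillatory states with few bilinear gates are useful in practice, and to determine the offline cost of several gates.

## A Related Work

**State-space models.** The link between gates and timescales appears in [9, 1]. The $\tilde O(N+L)$ algorithms of [1, 2] require a fixed step size. Scans [4, 5] and chunked matrix products [6] handle selective layers with work that is at least linear in $N$ per token.

**Online convolution.** Relaxed multiplication [10] evaluates a convolution online in nearly linear time, and Flash Inference [11] applies it to sequence models. The filter there may depend on the data, but its coefficients are indexed by the lag. In (1), the weight of an input depends on all intervening gates. Spreading block computations over time to bound the latency is a classical technique [18].

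**Variable time steps.** Generalized convolution quadrature [12, 13] expresses a variable-step recurrence as a contour integral of scalar recurrences. We use this representation in Appendix C. Fast algorithms with small memory are known for sectorial kernels [14]. Theorem 2 allows eigenvalues arbitrarily close to the imaginary axis, and its memory bound is nearly linear in the order of the system.

**Hierarchical algorithms.** Moments and their translation between cells come from the fast multipole method [15]. Pairing longer time intervals with smaller frequency cells is the butterfly principle [16, 17]. In our setting, the functions being expanded are revealed online, and the resulting count of cells turns out to be a lower bound as well. We also use output-normal realizations [19], a tree code [20], and Shannon's counting argument [21].

## B Algorithms for Diagonal Layers

Appendix B.1 counts cells. Appendices B.2 and B.3 give the core algorithm, and Appendix B.4 proves Theorem 1(a).

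**Notation.** Let $p=c_0T$ for a sufficiently large integer constant $c_0$. An error is *negligible* if it is at most $2^{O(T)-p}$, where the implied constant does not depend on $c_0$. We choose $c_0$ last, so that the final error is below $\varepsilon/2$.

### B.1 Geometry of Cells

At a given level, two cells are equal or disjoint, by maximality. Each level-$(j+1)$ cell lies inside a level-$j$ cell.

The function $\varrho_j$ is $2$-Lipschitz. Suppose the cell of $s$ has center $c$ and side $a$. This square is admissible and its dyadic parent is not, so
$$\{z:|z-c|\le2a\}\subseteq\Omega_j,\qquad \varrho_j(s)/11\le a\le\varrho_j(s)/2.\tag{2}$$

For $s\in\Omega_{j+1}$, define its level-$j$ *class* to be the pair of powers of two $(W,\rho)$ with $W\le w(s)<2W$ and $\rho\le\varrho_j(s)<2\rho$. Since $\varrho_j\ge2^{-j-4}w$ on $\Omega_{j+1}$, we have
$$|\operatorname{Re}s|<2\rho,\qquad W/\rho<2^{j+5}.\tag{3}$$
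If $j=O(T)$, points of modulus $2^{O(T)}$ fall into $O(T^2)$ classes. By (2), two points of a class that lie in the same dyadic square of side $\rho/16$ have the same cell.

**Lemma B.1.** *For the GBT and $j=O(T)$, the points of $\Omega_{j+1}$ of modulus $2^{O(T)}$ occupy $O(2^jT^2)$ level-$j$ cells.*

*Proof.* A class lies in the rectangle $|\operatorname{Re}s|<2\rho$, $|\operatorname{Im}s|<2W$. This rectangle meets $O(1+W/\rho)=O(2^j)$ dyadic squares of side $\rho/16$. $\square$

*Proof of Corollary 5.1.* Lemma B.1 gives $\nu_j\le\min\{N,\tilde O(2^{jd})\}$, and hence $\chi=\tilde O(N^{1-1/d})$. For the stated grid, take $2^j=n$. By (2), its cells have side less than $1/n$, so $\nu_j=N$.

For S4D-Lin under ZOH, the level-$0$ cells have side less than $1$, so $\nu_0=N$. Finally, the real points of any class occupy $O(1)$ cells, by (3). $\square$

### B.2 Jets and Summaries

Replace $A_g$ by a scalar $s_g$ and $B$ by $1$ in (1). Token $t$ then acts on $\mathbb C^m$ by an affine map $v\mapsto F_t(s)v+f_t(s)$. Define
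$$G_t(s)=\begin{pmatrix}F_t(s)&f_t(s)/L\\0&1\end{pmatrix},\qquad \Pi_{t',t}=G_tG_{t-1}\cdots G_{t'+1},$$
with $G_t=I$ for $t\notin\{1,\dots,L\}$.

Lemma 3.1 gives $\|G_t\|\le(1+2^{-j})^d+4\sqrt m/L$ on $\Omega_j^d$. At most $L$ factors differ from $I$, so
$$\|\Pi_{t',t}\|=O(1)\ \text{ on }\Omega_j^d\qquad\text{whenever }t-t'\le8\cdot2^j.\tag{4}$$
If all $\operatorname{Re}s_g\le0$, this bound holds for all $t'\le t$.

Fix $J=O(T)$ and points $\mu_1,\dots,\mu_Q\in\Omega_{J+1}^d$. Assume that $Q$ and the moduli of the points are $2^{O(p)}$. In this subsection and the next, $\nu_j$ counts the level-$j$ cells occupied by these points. On each cell, use the coordinates $\xi_g=(s_g-c_g)/a_g$.

**Jets.** A *level-$j$ series* $\Phi$ assigns to each occupied cell a power series $\sum_e\Phi[e]\xi^e$ with $(m+1)\times(m+1)$ matrix coefficients. Its norm is
$$\|\Phi\|=\max_{\text{cells}}\sum_e\|\Phi[e]\|.$$
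This bounds its value at every $\mu_k$. A *jet* is a series supported on $e\in\{0,\dots,p-1\}^d$. We use two operations.

- The *product* $\Phi\Psi$ of jets is taken cell by cell and truncated to a jet. It satisfies $\|\Phi\Psi\|\le\|\Phi\|\|\Psi\|$.
- The *refinement* $\iota\Phi$ re-expands $\Phi$ on the occupied cells of level $j+1$. In each coordinate, it substitutes $\xi=\xi_0+\theta\xi'$ with $0<\theta\le1$ and $|\xi_0|\le(1-\theta)/\sqrt2$. Since $|\xi_0|+\theta\le1$, we have $\|\iota\Phi\|\le\|\Phi\|$.

A jet has *error $\eta$ for* a function if it is within $\eta$ of that function's Taylor series in this norm.

**Lemma B.2.** *Refinement does not increase the error. Let $t''\le t'\le t$ with $t-t''\le8\cdot2^j$. If level-$j$ jets $\Phi,\Psi$ have error $\eta\le1$ for $\Pi_{t',t}$ and $\Pi_{t'',t'}$, then $\Phi\Psi$ has error $O(\eta+2^{-p})$ for $\Pi_{t'',t}$.*

*Proof.* Refinement is a contraction that takes Taylor series to Taylor series. By (2), (4) and Cauchy's estimate, the three functions have Taylor coefficients of norm $O(2^{-e_1-\dots-e_d})$. Their series thus have norm $O(1)$, and truncation changes them by $O(2^{-p})$. The untruncated product has error $O(\eta)$, and truncation is a contraction. $\square$

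A level-$0$ jet for $G_t$ is obtained by sampling $G_t$ where every $\xi_g$ is a $p$-th root of unity and applying the discrete Fourier transform. Aliasing moves each discarded coefficient onto one retained coefficient, so the error is $O(2^{-p})$.

**Summaries.** A *summary* $K$ assigns a vector $K[e]\in\mathbb C^{m+1}$ to each occupied cell and each $e\in\{0,\dots,p-1\}^d$. Put
$$\langle\Phi,K\rangle=\sum_{\text{cells}}\sum_e\Phi[e]K[e],\qquad \|K\|=\sum_{\text{cells}}\max_e\|K[e]\|.$$
The summary of weights $z_1,\dots,z_Q\in\mathbb C^{m+1}$ consists of their moments:
$$K[e]=\sum_{\mu_k\in\text{cell}}\xi(\mu_k)^ez_k.$$
It satisfies $\langle\Phi,K\rangle=\sum_k\Phi(\mu_k)z_k$ and $\|K\|\le\sum_k\|z_k\|$.

Define the transposed operations by
$$\langle\Phi,P\star K\rangle=\langle\Phi P,K\rangle,\qquad \langle\Phi,\iota^\top K\rangle=\langle\iota\Phi,K\rangle.\tag{5}$$
Explicitly, $(P\star K)[e]=\sum_{e'}P[e']K[e+e']$, where indices out of range are dropped. The map $\iota^\top$ translates the moments of subcells and adds them. We have $\|P\star K\|\le\|P\|\|K\|$ and $\|\iota^\top K\|\le\|K\|$.

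Each of these operations uses $p^{O(1)}$ scalar operations per cell involved and has depth $\tilde O(1)$. With $O(p)$-bit arithmetic, its rounding error is at most $2^{-p}$ in norm.

### B.3 The Algorithm

*Block $(j,n)$* consists of the times in $((n-1)2^j,n2^j]$. The algorithm computes a jet $P_{j,n}$ for the product of the gates in this block, and a summary $K_{j,n}$ of the state at its end. The top-level summaries are supplied by a separate procedure.

**Proposition B.3.** *Suppose that, by time $(n+2)2^J$, we are given the level-$J$ summary $K_{J,n}$ of weights $z_k^{[n]}$ with $\sum_k\|z_k^{[n]}\|\le2^{O(T)}$. Suppose also that the weights for $n\le0$ all equal $z_k^{[0]}$ and are known in advance. Then, after $\tilde O(Q)$ setup, an online circuit with $\tilde O(\max_{j\le J}2^{-j}\nu_j)$ operations for each token and $\tilde O(Q)$ memory computes the following with negligible error:*

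1. *by time $(n+1)2^J$, a level-$J$ jet $P_{J,n}$ for $\Pi_{(n-1)2^J,\,n2^J}$, which does not depend on the weights;*
2. *at time $t$, the vector $\sum_k\Pi_{n2^J,\,t}(\mu_k)z_k^{[n]}$, for an index $n=n(t)$ with $0<t-n2^J<4\cdot2^J$.*

*Proof.* Let $P_{0,t}$ be the sampled jet of $G_t$. For $1\le j\le J$, set
$$P_{j,n}=\iota(P_{j-1,2n}P_{j-1,2n-1}).\tag{6}$$
For an integer $n$, put $n'=\lfloor(n+1)/2\rfloor-2$, so that $n-2n'\in\{3,4\}$. For $j<J$, set
$$K_{j,n}=P_{j,n}\star\cdots\star P_{j,2n'+1}\star\iota^\top K_{j+1,n'},\tag{7}$$
evaluated from right to left. The output at time $t$ is
$$\langle P_{0,t}P_{0,t-1},\,K_{0,t-2}\rangle.\tag{8}$$
For $n\le0$, we have $P_{j,n}=I$ and $K_{j,n}=(\iota^\top)^{J-j}K_{J,0}$. These summaries are computed during setup, after sorting the points into cells.

*Schedule.* We arrange that $P_{j,n}$ is ready by time $(n+1)2^j$ and $K_{j,n}$ by time $(n+2)2^j$.

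Compute $P_{0,t}$ at time $t$. The inputs to (6) are ready by time $(2n+1)2^{j-1}$, the midpoint of block $(j,n+1)$. Spread the work of (6) evenly over the second half of that block.

The inputs to (7) are ready by time $(n+1)2^j$, because $(n'+2)2^{j+1}\le(n+1)2^j$. Spread the work of (7) evenly over block $(j,n+2)$. In particular, $K_{0,t-2}$ is ready for (8).

The work at each token is $\tilde O(\sum_{j\le J}2^{-j}\nu_j)$. A level-$j$ object is needed for only $O(2^j)$ tokens, so $O(1)$ objects are stored per level. The schedule does not depend on the tokens.

*Accuracy.* By Lemma B.2 and induction, $P_{j,n}$ has error $2^{O(j+1)-p}$. This proves the first claim.

For the second, put $n_0=t-2$ and $n_{j+1}=n_j'$. Then
$$0<t-n_j2^j\le2+4(2^j-1)<4\cdot2^j.$$
Define, for the analysis only,
$$\Phi_0=P_{0,t}P_{0,t-1},\qquad \Phi_{j+1}=\iota(\Phi_jP_{j,n_j}\cdots P_{j,2n_{j+1}+1}).$$
If (7) is computed exactly, then (5) shows that the output equals $\langle\Phi_j,K_{j,n_j}\rangle$ for every $j$.

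The product defining $\Phi_{j+1}$ has at most five factors and covers fewer than $8\cdot2^j$ tokens. Lemma B.2 therefore shows that $\Phi_J$ has negligible error for $\Pi_{n_J2^J,\,t}$. Pairing with $K_{J,n_J}$ gives the second claim with $n(t)=n_J$.

Finally, a rounding error in a summary passes through $O(J)$ linear maps of norm $O(1)$ before reaching (8). Its effect is also negligible. $\square$

**Remark B.4 (Parallel evaluation).** Take $J=\lceil\log_2L\rceil$. Then $n(t)\le0$ for all $t\le L$, so only the initial weights are used. Given all tokens, compute (6) level by level upward and (7) level by level downward. After setup, this takes size $\tilde O(L\max_j2^{-j}\nu_j)$ and depth $\tilde O(1)$.

### B.4 Proof of Theorem 1(a)

Take $\mu_k=\lambda_k$ and $J=\lceil\log_2N\rceil$. The vectors
$$z_k(t)=C_k\big(x_{t,k}^{(1)},\dots,x_{t,k}^{(m)},LB_k\big)$$
satisfy $z_k(t)=G_t(\lambda_k)z_k(t-1)$. The first $m$ coordinates of $\sum_kz_k(t)$ form $y_t$.

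Set $z_k^{[0]}=z_k(0)$. For $n\ge1$, during block $(J,n+2)$, compute
$$z_k^{[n]}=P_{J,n}(\lambda_k)z_k^{[n-1]}$$
and form the summary $K_{J,n}$. This takes $\tilde O(N)$ operations, spread over $2^J\ge N$ tokens.

The difference $z_k^{[n]}-z_k(n2^J)$ is a sum of at most $L$ update errors, each multiplied by an exact product $\Pi_{t',t}(\lambda_k)$. These products have norm $O(1)$. By induction on $n$, the weights stay bounded by $2^{O(T)}$ and their errors are negligible. Proposition B.3 now gives the online algorithm, and Remark B.4 gives the parallel one. $\square$

## C Proof of Theorem 2

We replace the eigenvalues by quadrature nodes on a hyperbola and apply Proposition B.3 to these nodes. The true state is stored in a realization that can be converted to and from the nodes quickly.

### C.1 A Contour

For $J\ge0$, let $\delta=2^{-J-5}$ and $s(\zeta)=i\sinh(\zeta-i\delta)$. In the strip $|\operatorname{Im}\zeta|\le\delta/2$, write $\sigma=\operatorname{Re}\zeta$ and $\theta=\delta-\operatorname{Im}\zeta$. Then
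$$s=\sin\theta\cosh\sigma+i\cos\theta\sinh\sigma.$$
Using $|s|^2=\sinh^2\sigma+\sin^2\theta$ and $|s-1|=\cosh\sigma-\sin\theta$, we obtain
$$\tfrac\delta4\cosh\sigma\le\operatorname{Re}s\le2\delta\cosh\sigma,\qquad |s'(\zeta)|\le\cosh\sigma\le w(s),\qquad |s-1|\ge\tfrac12\cosh\sigma.\tag{9}$$
In particular, the strip maps into $\Omega_{J+1}$.

Let $\Gamma=s(\mathbb R)$, oriented upward. Suppose $f$ is rational and bounded at infinity, with all poles in $[1,\infty)$. Every entry of every $\Pi_{t',t}$ has this form. If $A$ has spectrum in the closed left half-plane, then
$$f(A)=\frac1{2\pi i}\int_\Gamma f(s)\Big[(s-A)^{-1}-(s-1)^{-1}I\Big]ds.\tag{10}$$
Indeed, the integrand is $O(|s|^{-2})$, so we may close the contour to the left and apply Cauchy's formula. If $f(\infty)=0$, the second term in brackets may be omitted.

### C.2 A Normal Form

**Lemma C.1.** *After changing the outputs by at most $\varepsilon/2$, and without increasing $N$, we may assume that $A=\Lambda-VV^*$ with $\Lambda$ diagonal and purely imaginary. The new parameters have norm $2^{O(T)}$.*

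*Proof.* Let $H(s)=C(s-A)^{-1}B$. Define $v_0=0$ and $v_t=F_tv_{t-1}+f_t$. By (10),
$$y_t=\frac1{2\pi i}\int_\Gamma v_t(s)H(s)\,ds.\tag{11}$$
Thus the outputs depend on the parameters only through $H$.

Use the contour with $J=\lceil\log_2L\rceil$. On it, Lemma 3.1 gives $\|v_t(s)\|=O(L/w(s))$. Since $H$ is the Laplace transform of a function bounded by $\kappa$,
$$|H(s+\eta)-H(s)|\le\kappa\eta/(\operatorname{Re}s)^2\qquad(\eta>0).$$
By (9) and (11), replacing $A$ with $A-\eta I$ changes each output by $O(\kappa\eta L^3)$. Take $\eta$ to be a small constant times $\varepsilon/(\kappa L^3)$.

If $H=0$ there is nothing to compute. Otherwise, choose a minimal realization $(A',B',C')$ of $H(s+\eta)$. Its eigenvalues are among those of $A-\eta I$, and its observability Gramian is positive definite. Change basis so that this Gramian is $I$. Then
$$A'+A'^*=-C'^*C',\qquad \|B'\|^2=\int_0^\infty|C'e^{\tau A'}B'|^2d\tau\le\frac{\kappa^2}{2\eta}.$$
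Taking traces gives $\|C'\|^2\le2N(\kappa+1)$. In a Schur basis, the strictly upper triangular parts of $A'$ and $-C'^*C'$ agree. Hence $\|A'\|\le\kappa+1+\|C'\|^2$.

Finally, $A'+\frac12C'^*C'$ is skew-Hermitian. Diagonalize it unitarily, and take $V=C'^*/\sqrt2$ in that basis. $\square$

From now on, $A=\Lambda-VV^*$ with $\operatorname{Re}\Lambda\preceq0$. Then $A+A^*\preceq0$, so $\|(s-A)^{-1}\|\le1/\operatorname{Re}s$ for $\operatorname{Re}s>0$. In particular, $\|b_\Delta(A)\|\le1$. Moreover,
$$\|(I+(1-\alpha)\Delta A)x\|^2-\|(I-\alpha\Delta A)x\|^2=2\Delta\operatorname{Re}(x^*Ax)+(1-2\alpha)\Delta^2\|Ax\|^2\le0,$$
so $\|r_\Delta(A)\|\le1$. It follows that all block matrices $\Pi_{t',t}(A)$ have norm $O(1)$.

### C.3 Fast Quadrature

Let $J=O(T)$ and $\gamma=\delta/p$. For integers $|q|\le p/\gamma$, define
$$s_q=s(q\gamma),\qquad E_q=\frac{\gamma s'(q\gamma)}{2\pi i}\Big[(s_q-A)^{-1}-(s_q-1)^{-1}I\Big].$$
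There are $Q=O(2^Jp^2)$ nodes, each of modulus at most $e^p$.

**Lemma C.2.** *We have $\sum_q\|E_q\|\le2^{O(T)}$. If $t-t'\le8\cdot2^J$, then $\sum_q\Pi_{t',t}(s_q)\otimes E_q$ approximates $\Pi_{t',t}(A)$ with negligible error.*

*Proof.* The bracket equals $(s-A)^{-1}(A-I)/(s-1)$. By (9), its product with $s'(\zeta)$ has norm at most $8(\|A\|+1)/(\delta\cosh\sigma)$ throughout the strip. This proves the first claim. By (4), the integrand of (10), as a function of $\zeta$, is bounded there by $2^{O(T)}e^{-|\sigma|}$.

We use the following bound [22, Theorem 5.1]. Suppose a function is analytic in $|\operatorname{Im}\zeta|<a$, tends to zero uniformly at infinity, and has $L^1$ norm at most $M$ on each horizontal line. Then the trapezoidal rule with step $\gamma$ has error at most $2M/(e^{2\pi a/\gamma}-1)$.

Apply this entrywise with $a=\delta/2$. The error is $2^{O(T)}e^{-\pi p}$. Dropping the nodes with $|q\gamma|>p$ adds $2^{O(T)}e^{-p}$. $\square$

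**Lemma C.3.** *For inputs of norm $2^{O(p)}$, the maps*
$$x\mapsto(CE_qx)_q\qquad\text{and}\qquad(x,(\beta_q)_q)\mapsto\sum_q\beta_qE_qx$$
*can be computed within $2^{-p}$ using $\tilde O(N+Q)$ bit operations.*

*Proof.* The scalar factors and the multiples of $I$ in $E_q$ are handled directly. Put $D_q=(s_q-\Lambda)^{-1}$. The Sherman–Morrison formula gives
$$(s_q-A)^{-1}x=D_qx-\frac{V^*D_qx}{1+V^*D_qV}\,D_qV.$$
The denominator has real part at least $1$. Both maps thus reduce to entrywise operations and $O(1)$ products with the Cauchy matrix $\big(1/(s_q-\Lambda_k)\big)_{k,q}$ or its transpose.

To apply this matrix, fix $k$ and cover the nodes by the maximal dyadic squares whose center $c$ and side $a$ satisfy $|\Lambda_k-c|\ge2a$. Such a square lies at distance $\Theta(a)$ from $\Lambda_k$, so there are $O(1)$ of each size. Only $O(p)$ sizes occur, because $\delta/4\le|s_q-\Lambda_k|\le2^{O(p)}$. On each square,
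$$\frac1{s_q-\Lambda_k}=-\sum_{e\ge0}\frac{a^e}{(\Lambda_k-c)^{e+1}}\Big(\frac{s_q-c}{a}\Big)^e.$$
The ratio of this series is less than $\frac12$ in modulus. Truncating after $O(p)$ terms factors the Cauchy matrix through the pairs (square, $e$). The factors have $O(p^2)$ nonzero entries for each $k$ and for each $q$, and they can be built by sorting.

All intermediate quantities have modulus $2^{O(p)}$. Taking sufficiently large constants in the number of terms and the word length gives error $2^{-p}$. $\square$

### C.4 Completing the Proof

Take $J=\lceil\log_2N\rceil$, so that $Q=\tilde O(N)$. Apply Proposition B.3 to the points $s_q$. By Lemma B.1, they satisfy $2^{-j}\nu_j=\tilde O(1)$ for all $j\le J$.

The augmented state $Z_t=(x_t^{(1)},\dots,x_t^{(m)},LB)$ satisfies $Z_t=\Pi_{t',t}(A)Z_{t'}$. Set $Z^{[0]}=Z_0$, and define
$$Z^{[n]}=\sum_q\big(P_{J,n}(s_q)\otimes E_q\big)Z^{[n-1]}\quad(n\ge1),\qquad z_q^{[n]}=(I\otimes CE_q)Z^{[n]}\quad(n\ge0).$$
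For $n\ge1$, compute these vectors and the summary $K_{J,n}$ during block $(J,n+2)$. By Lemma C.3, this takes $\tilde O(N)$ operations, spread over at least $N$ tokens.

By Lemma C.2 and Proposition B.3, each update matrix differs negligibly from the exact one. Exact products have norm $O(1)$. As in Appendix B.4, induction shows that $Z^{[n]}-Z_{n2^J}$ is negligible, and hence that $\sum_q\|z_q^{[n]}\|\le2^{O(T)}$.

Up to negligible error, the output at time $t$ is therefore
$$\sum_q\big(\Pi_{n2^J,\,t}(s_q)\otimes CE_q\big)Z_{n2^J}.$$
By Lemma C.2, this is negligibly far from $(I\otimes C)Z_t$, whose first $m$ coordinates form $y_t$.

For parallel evaluation, take $J=\lceil\log_2L\rceil$ and use Remark B.4. Lemma C.3 computes the initial weights in $\tilde O(N+L)$ operations. $\square$

## D Lower Bounds

Appendix D.1 constructs gate sequences that separate modes. Appendix D.2 uses them to prove Theorem 1(b), and Appendix D.3 proves Theorem 3.

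Both proofs use a *write token*. Let $\Delta_0$ be a power of two in $[1/(4\kappa),1/(2\kappa)]$. For either discretization, $|b_{\Delta_0}(\lambda_{k,1})|\ge\Delta_0/2$. Set $B_k=1/b_{\Delta_0}(\lambda_{k,1})$. A token with first step size $\Delta_0$ and input $1$ then takes the zero state to the all-ones vector $\mathbf 1$.

### D.1 Separating Modes with Random Gates

**Lemma D.1.** *Use the bilinear method or ZOH. Fix a constant $\beta\ge1$, a level $j$ with $2^j\le N$, and a level-$j$ class $(W,\rho)$. There is a random sequence of $O(2^j)$ step sizes, each with $O(T)$ bits, whose multiplier $\phi=\prod r_\Delta$ has the following properties. For all $s,s'$ in the class with nonpositive real part and modulus at most $\kappa$,*
$$e^{-8}\le|\phi(s)|^2\le1,$$
*and*
$$\big|\mathbb E\,\phi(s)\overline{\phi(s')}\big|\le9/\beta\qquad\text{if }|\operatorname{Im}(s-s')|\ge\beta\rho.$$

*Proof.* **Bilinear method.** Let $\Delta=1/(2W)$ and $\ell=\lceil W/\rho\rceil$. By (3), $\ell=O(2^j)$. Repeat the step $\Delta$ a number of times chosen uniformly from $\{0,\dots,\ell-1\}$.

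Put $z=s/(4W)$ and $z'=s'/(4W)$. Both have modulus less than $\frac12$. Thus
$$1\le|r_\Delta(s)|^{-2}=1+\frac{4|\operatorname{Re}z|}{|1+z|^2}\le1+\frac{8\rho}{W}.$$
Since $\ell-1\le W/\rho$, this gives the first claim. For separated $s,s'$,
$$\big|1-r_\Delta(s)\overline{r_\Delta(s')}\big|=\frac{2|z+\overline{z'}|}{|1-z||1-z'|}\ge\frac{2\beta\rho}{9W}.$$
Summing the geometric series bounds the expectation by $9W/(\ell\beta\rho)\le9/\beta$.

**Zero-order hold.** Let $\gamma$ be the largest power of two not exceeding $\min\{1/\rho,1/(2\kappa\beta)\}$. Choose $\tau$ uniformly among the multiples of $\gamma$ in $[0,1/\rho)$. Here $W=1$, so (3) shows that $\tau$ is a sum of $O(2^j)$ allowed steps. Their multiplier is $\phi(s)=e^{\tau s}$, and $|\phi(s)|^2\ge e^{-4}$.

The continuous average of $e^{\tau(s+\overline{s'})}$ over $[0,1/\rho)$ has modulus at most $2\rho/|s+\overline{s'}|\le2/\beta$. The discrete average differs from it by at most $2\kappa\gamma\le1/\beta$. $\square$

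### D.2 Proof of Theorem 1(b)

**Choosing modes.** Let $j$ attain the maximum in Definition 1, and put $\beta=18e^{8d}$. Choose one mode from each occupied level-$j$ cell. Among these, $\Omega(\nu_j/T^{2d})$ have the same class $(W_g,\rho_g)$ in each coordinate $g$.

Call two of these modes *separated* if $|\operatorname{Im}(\lambda_{k,g}-\lambda_{k',g})|\ge\beta\rho_g$ for some $g$. By (3), the modes not separated from a given mode lie in a product of rectangles of size $O(\rho_g)\times O(\beta\rho_g)$. This set meets $O(1)$ products of dyadic squares of sides $\rho_g/16$. Each such product contains at most one chosen mode.

Greedy selection therefore gives a set $\mathcal I$ of pairwise separated modes with
$$|\mathcal I|=\Omega(\nu_j/T^{2d}).$$

**Storing bits.** Let $\ell_0=\lceil\log_2(2N)\rceil$. For each gate $g$, take $\ell_0$ independent sequences from Lemma D.1, with the other gates and the inputs set to zero. Concatenate all these sequences. The result has $O(2^j\log N)$ tokens and multiplies mode $k$ by a random number $\psi_k$.

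By independence, for distinct $k,k'\in\mathcal I$,
$$\mathbb E|\psi_k|^2\ge e^{-8d\ell_0},\qquad \big|\mathbb E\,\psi_k\overline{\psi_{k'}}\big|\le(9/\beta)^{\ell_0}\le\frac{e^{-8d\ell_0}}{2N}.$$
By Gershgorin's theorem, the Gram matrix of $(\psi_k)_{k\in\mathcal I}$ has least eigenvalue at least
$$\sigma=\tfrac12e^{-8d\ell_0}=N^{-O(1)}.$$

For $v\in\{0,1\}^{\mathcal I}$, let $C^v$ equal $\sigma^{-1/2}v$ on $\mathcal I$ and zero elsewhere. If $v\ne v'$, then
$$\mathbb E\Big|\sum_k(C_k^v-C_k^{v'})\psi_k\Big|^2\ge1.$$
So some gate sequence, preceded by the write token, makes the outputs for $C^v$ and $C^{v'}$ differ by at least $1$.

Pad these sequences with idle tokens, whose step sizes are all zero, to a common length $L_0=O(2^j\log N)$. A circuit can then evaluate the length-$L_0$ layer within $\frac14$ for at most one $v$.

**Counting circuits.** These circuits have $2^{O(T)}$ input bits. For $1\le S\le N$, there are $2^{O(ST)}$ circuits with at most $S$ gates, allowing constants and counting the choice of output gates. There are $2^{|\mathcal I|}$ vectors $v$. Hence some $v$ requires size $\Omega(|\mathcal I|/T)$. Fix $C=C^v$.

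Consider any online circuit for length $L$, and divide time into $\lfloor L/L_0\rfloor$ disjoint intervals of length $L_0$. The constant $c_d$ is chosen so that $L\ge L_0$. For any one interval, fix all earlier tokens to be idle. The incoming state is then zero, and all earlier wires are constants. The gates belonging to this interval therefore form a circuit for the length-$L_0$ layer.

Every interval thus contains $\Omega(|\mathcal I|/T)$ gates. The total size is
$$\Omega\Big(\frac L{L_0}\cdot\frac{|\mathcal I|}{T}\Big)=\Omega\Big(\frac{\chi L}{T^{2d+2}}\Big).\qquad\square$$

### D.3 Proof of Theorem 3

Take an instance $M$ of $\mathrm{OuMv}_d$. By padding, assume that $n\ge2$ is a power of two, and put $N=n^d$. In each of the two classes, we construct commuting unitary transitions $U_1,\dots,U_d$.

- **With $d$ bilinear gates.** Index the states by $k\in\{0,\dots,n-1\}^d$, and set $A_g=\operatorname{diag}\big(2i\tan\frac{\pi(2k_g+1)}{2n}\big)$. Since $n$ is even, $\|A_g\|=O(n)$. A unit step of gate $g$ gives $U_g=\operatorname{diag}(e^{i\pi(2k_g+1)/n})$.
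- **With one ZOH gate.** Set $A=2\pi i\operatorname{diag}(0,\dots,N-1)$. The step $n^{g-1}/N$ gives $U_g=\operatorname{diag}(e^{2\pi ikn^{g-1}/N})$.

Write $U^\tau=U_1^{\tau_1}\cdots U_d^{\tau_d}$. In both cases, the vectors $U^\tau\mathbf 1$ for $\tau\in\{0,\dots,n-1\}^d$ are orthogonal, with squared norm $N$. During preprocessing, compute
$$C=\frac1N\sum_{\tau\in M}(U^\tau\mathbf 1)^*.$$
Then $CU^\tau\mathbf 1$ equals $1$ if $\tau\in M$, and $0$ otherwise.

To answer a query $(S_1,\dots,S_d)$, clear the state with $R=0$ and write $\mathbf 1$ to the first channel. Then do the following for $g=1,\dots,d$.

1. For $a=n-1,\dots,0$, issue a token that leaves the first channel idle, applies $U_g$ to the second, and mixes them with
$$R=\Big(1-\frac1n\Big)\begin{pmatrix}1&0\\ \mathbb 1[a\in S_g]/n&1\end{pmatrix}.$$
This matrix has norm at most $(1-\frac1n)(1+\frac1n)\le1$.
2. Issue a token with zero step sizes and $R=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$.

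By Horner's rule, these two steps map the state $(x,0)$ to
$$\Big(\theta\sum_{a\in S_g}U_g^ax,\ 0\Big),\qquad \theta=\frac1n\Big(1-\frac1n\Big)^n\ge\frac1{4n}.$$
The final output of the first channel is therefore $\theta^d\,|M\cap(S_1\times\dots\times S_d)|$. Accuracy $\varepsilon=(4n)^{-d}/3$ decides the query. All parameters can be computed to $O(\log N)$ bits in polynomial time.

Each query uses $O(n)$ tokens. An algorithm with the stated cost would answer $n$ queries in time
$$O(n^2N^{1-1/d-\eta})=O(n^{d+1-d\eta}),$$
contradicting the hypothesis. $\square$
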